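# The Label Complexity of Distributionally Robust Multi-source Domain Adaptation with Limited Rounds of Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributionally robust model of Wang, Bühlmann and Guo is a weighted average of $L$ source regression functions, and it is estimated by fitting all of them. We determine, up to logarithmic factors, how many labels are needed when they can be requested from the sources in $r$ rounds. For a $d$-dimensional model and accuracy $\epsilon$, every procedure needs $d/\epsilon+L/\epsilon^2$ labels. The additional cost is $Ld/\epsilon$ for one round, $L\sqrt d/(r^3\epsilon)$ for $2\le r\lesssim\epsilon^{-1/3}$, and zero beyond that range. For $\alpha$-smooth functions of $p$ covariates, the additional cost for every $r\ge2$ is $L(r^3\epsilon)^{-1-p/(4\alpha)}$. In both models, this is the cost of estimating the Gram matrix of the sources to accuracy $r^3\epsilon$. The upper bounds control the worst-case reward for any convex prior set and need no eigenvalue condition. The lower bounds hold for all procedures, already for estimation of the robust model.

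## 1. Introduction

A prediction model is often deployed in a domain where no outcomes have been observed. Multi-source unsupervised domain adaptation addresses this problem by combining target covariates with labeled data from other domains. Labels can also be expensive in those domains. In the air-quality study of [1], for example, meteorological covariates are widely available, whereas the outcome requires specialized equipment.

Suppose that source $l\in[L]$ generates pairs $(X,Y)\sim\mathbf P^{(l)}$ with regression function $f^{(l)}$, and let $\mathbf Q_X$ be the target covariate distribution. Wang, Bühlmann and Guo [1] maximize the worst-case explained variance over targets whose conditional distribution is a mixture of the source conditionals, with weights in a convex set $\mathcal H$. They identify the solution as

$$f^*=\sum_{l=1}^Lq_l^*f^{(l)},\qquad q^*\in\arg\min_{q\in\mathcal H}q^\top\Gamma q,\qquad \Gamma_{k,l}=\mathbb E_{\mathbf Q_X}[f^{(k)}(X)f^{(l)}(X)].\tag{1.1}$$

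Their method, DRoL, fits every source model and then estimates $\Gamma$.

By (1.1), $f^*$ is the regression function of a single mixture. An analyst who knew $q^*$ would pay for one regression, whereas DRoL pays for $L$. The weights could be learned sequentially, but each new round of data collection must be coordinated across all sites. This paper determines the smallest number of labels for a given number of rounds.

### 1.1. Our results and contribution

Up to logarithmic factors, the optimal budget for accuracy $\epsilon$ is the sum of an unavoidable cost and an additional cost that depends on the number of rounds $r$.

| | Dimension $d$ | Smoothness $\alpha$, $p$ covariates |
|---|---|---|
| Unavoidable cost | $d/\epsilon+L/\epsilon^2$ | $\epsilon^{-1-p/(2\alpha)}+L/\epsilon^2$ |
| Additional cost, $r=1$ | $Ld/\epsilon$ | $L\epsilon^{-1-p/(2\alpha)}$ |
| Additional cost, $2\le r\lesssim\epsilon^{-1/3}$ | $L\sqrt d/(r^3\epsilon)$ | $L(r^3\epsilon)^{-1-p/(4\alpha)}$ |
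| Additional cost, larger $r$ | $0$ | $0$ |

The main contributions are as follows.

- We show that one round forces the analyst to pay for every source model. With two rounds, it suffices to pay for $\Gamma$ and for one model.
- We give an algorithm that converts any estimate of $\Gamma$ with entrywise error $\nu$ into an $\epsilon$-accurate robust model. Up to logarithms, it uses $(\nu/\epsilon)^{1/3}$ rounds and only the unavoidable number of labels.
- We prove that no procedure achieves a better trade-off between labels and rounds.

### 1.2. Related works

*Maximin effects.* Formula (1.1) extends the maximin effect of [2]. Bias-corrected estimators of $\Gamma$ appear in [1, 3], and [4] treats the cross-entropy loss. These works take the source sample sizes as given. The rates in [1] are stated for fixed $L$ and positive definite $\Gamma$.

*On-demand sampling.* Agnostic classification over $L$ distributions has sample complexity $(d+L)/\epsilon^2$ up to logarithms [5, 6, 7]. Bounds of the form $d/\epsilon+L/\epsilon^2$ appear under bounded label noise in [8]. The no-regret dynamics of [5] also suggest this form for regression with unlimited rounds, so our contribution is the dependence on $r$. The closest work is [9]. It obtains sample complexity roughly $dL^{\Theta(1/r)}/\epsilon$ for realizable classification. In the agnostic case, it gives a near-optimal algorithm with about $\sqrt L$ rounds, and polynomial round lower bounds in a restricted oracle model. The $\sqrt d$ regime found here comes from the Gram structure in (1.1).

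*Quadratic functionals.* Inner products can be estimated with far fewer observations than the functions themselves [10, 11]. We use this known fact to estimate $\Gamma$.

*Minimizing a maximum.* Optimization of a maximum to accuracy $\gamma$ has complexity $\gamma^{-2/3}$ in several oracle models [12, 13, 14]. Our threshold $\epsilon^{-1/3}$ corresponds to $\gamma=\sqrt\epsilon$. We borrow from this literature the use of chain-shaped hard instances, local matrix models and amortization along proximal iterates. Our outer iteration is an accelerated proximal method [15, 16], and the lower bound also draws on pointer chasing [17]. The new difficulty is that every source reveals partial information in every round. We determine how much that information can help.

### 1.3. Notations

We write $\Delta^L$ for the probability simplex. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Euclidean space or to $L^2(\mathbf Q_X)$. The largest absolute entry of a vector or matrix is $\|\cdot\|_\infty$. For $v,w,\pi\in\Delta^L$ with $\pi$ positive, let

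$$h(v,w)=\sum_l(\sqrt{v_l}-\sqrt{w_l})^2,\qquad \|u\|_\pi^2=\sum_lu_l^2/\pi_l.$$

The Kullback–Leibler divergence satisfies $\mathrm{KL}(v,w)\ge\max\{h(v,w),\frac12\|v-w\|_1^2\}$.

Positive constants $c,C$ may change between occurrences. They depend at most on $\alpha$, $p$ and the constant $\kappa$ below. Throughout, $L\ge2$, $d\ge3$ and $\epsilon\le c$. We put $\Lambda=\log(Ld/\epsilon)$, or $\log(L/\epsilon)$ in the smooth model. The notations $\widetilde O$ and $\widetilde\Theta$ hide factors $C\Lambda^C$.

## 2. Robust Models and Label Budgets: Definition and Identification

### 2.1. The robust model

Let $\mathcal H\subseteq\Delta^L$ be nonempty, closed and convex. The worst-case reward of [1] is

$$\Phi(f)=\min_{q\in\mathcal H}\Big\{2\Big\langle f,\sum_lq_lf^{(l)}\Big\rangle-\|f\|^2\Big\}.$$

Let $\mathcal F$ be a closed subspace of $L^2(\mathbf Q_X)$, and let $\theta_l$ be the projection of $f^{(l)}$ on $\mathcal F$. From now on, write

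$$Aq=\sum_lq_l\theta_l,\qquad \Gamma=A^\top A,\qquad V=\min_{q\in\mathcal H}\|Aq\|^2.$$

Let $f^*=Aq^*$ attain this minimum. The projection inequality gives $\langle f^*,Aq\rangle\ge V$ for all $q\in\mathcal H$, so $\Phi(f^*)=V$. Taking $q=q^*$ in the definition of $\Phi$ gives

$$\|f-f^*\|^2\le V-\Phi(f),\qquad f\in\mathcal F.\tag{2.1}$$

Thus $f^*$ is the robust model in $\mathcal F$, and a reward guarantee implies an estimation guarantee.

### 2.2. Two statistical models

In the *linear model*, $\mathcal F$ is spanned by a known vector $\phi$ of at most $d$ functions that are orthonormal under $\mathbf Q_X$. We identify a function in $\mathcal F$ with its coefficient vector.

**Assumption 1.** For each $l$, the analyst knows a function $\psi_l$ such that $Z=Y\psi_l(X)$ satisfies $\mathbb EZ=\theta_l$ and $\mathbb EZZ^\top\preceq\kappa I$ under $\mathbf P^{(l)}$.

If $\mathbb E[Y^2\mid X]\le1$, this assumption holds in either of the following cases.

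- The density ratio $\omega^{(l)}=d\mathbf Q_X/d\mathbf P_X^{(l)}$ is known and at most $\kappa$. Take $\psi_l=\omega^{(l)}\phi$. The model may be misspecified.
- We have $f^{(l)}\in\mathcal F$, and $\Sigma_l=\mathbb E_{\mathbf P^{(l)}}\phi\phi^\top\succeq I/\kappa$ is known. Take $\psi_l=\Sigma_l^{-1}\phi$. No density ratio is needed.

We take $\kappa=1$ in the analysis, by rescaling $Y$ and $\epsilon$. Then $\|\theta_l\|\le1$ and $\|Au\|\le\|u\|_1$.

In the *smooth model*, $\mathbf Q_X$ is a known distribution on $[0,1]^p$ and $\mathcal F=L^2(\mathbf Q_X)$. Each $f^{(l)}$ belongs to the unit Hölder ball of order $\alpha$. We assume $\mathbb E[Y^2\mid X]\le1$ and known density ratios bounded by $\kappa$.

### 2.3. Label budgets

An *$r$-round procedure* chooses, in each round, how many new independent pairs to request from each source. Its choices may be randomized and may depend on all earlier rounds.

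Let $B_r$ be the smallest deterministic bound on the total number of pairs that allows an $r$-round procedure to guarantee

$$\mathbb P\{\Phi(\widehat f)\ge V-\epsilon\}\ge3/4$$

throughout the model, with $\mathcal H=\Delta^L$. The procedure may depend on all objects declared known above.

## 3. Algorithms: Robust Learning in a Given Number of Rounds

The algorithms first find weights $x$ for which $Ax$ has nearly optimal reward, and then estimate the single model $Ax$.

### 3.1. Basic estimators

For $u\ne0$, a *$u$-draw* selects source $l$ with probability $|u_l|/\|u\|_1$, observes $Z$ from that source, and returns $\|u\|_1\operatorname{sign}(u_l)Z$. Its mean is $Au$, and its second moment matrix is at most $\|u\|_1^2I$.

Let $J=\lceil C\Lambda\rceil$. "With high probability" means that the failure probability, conditional on earlier rounds, is at most $e^{-C'\Lambda}$. Here $C'$ can be made as large as needed by increasing the constant in $J$. Medians are taken coordinatewise.

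**Lemma 1.** *Under Assumption 1, each of the following takes one round, and its error bounds hold with high probability. Let $\nu,\sigma,\lambda\in(0,1]$.*

*(a) With $\widetilde O(L\sqrt d/\nu+L/\nu^2)$ labels, one obtains $\widehat\Gamma\succeq0$ such that $\|\widehat\Gamma-\Gamma\|_\infty\le\nu$.*

*(b) Given $u$, with $\widetilde O(d+L/\sigma^2)$ labels, one obtains independent unbiased estimates $\gamma_1(u),\dots,\gamma_J(u)$ of $\Gamma u$. Their entries have variance at most $\sigma^2\|u\|_1^2$, and $\|\operatorname{med}_j\gamma_j(u)-\Gamma u\|_\infty\le\sigma\|u\|_1$.*

*(c) Given a positive $\pi\in\Delta^L$, with $\widetilde O(d/\lambda+L/\lambda^2)$ labels, one obtains matrices $\widetilde A,\widehat C$ such that*

$$\|\widehat C-\widetilde A^\top A\|_\infty\le\lambda,\qquad \|(\widetilde A-A)u\|\le\sqrt\lambda\|u\|_\pi\quad\text{for all }u.$$

The next lemma combines accurate information about the sources favored by $\pi$ with coarse information about all sources.

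**Lemma 2.** *Suppose $\|\widehat\Gamma-\Gamma\|_\infty\le\nu$ and the bounds in Lemma 1(c) hold with $\lambda\le\nu$. From these estimates one can construct a seminorm $\mathcal N$ such that, for every decomposition $u=u'+u''$,*

$$\|Au\|\le\mathcal N(u)\le\|Au\|+6\sqrt\lambda\|u'\|_\pi+6\sqrt\nu\|u''\|_1.$$

### 3.2. One and two rounds

With two rounds, first obtain $\widehat\Gamma$ with $\nu=\epsilon$ and compute

$$x\in\arg\min_{q\in\mathcal H}q^\top\widehat\Gamma q.\tag{3.1}$$

Then return the average of $\lceil C(d/\epsilon+L/\epsilon^2)\rceil$ independent $x$-draws. We call this step the *final fit*.

With one round, compute the same $x$. From separate observations, obtain pilot estimates with $\|\widetilde\theta_l-\theta_l\|\le\sqrt\epsilon$, and estimates $\widehat C_{l,k}$ of $\widetilde\theta_l^\top\theta_k$ with error at most $\epsilon$. In the spirit of the bias correction in [1], choose $\widehat\theta_k$ satisfying

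$$\|\widehat\theta_k-\widetilde\theta_k\|\le\sqrt\epsilon,\qquad \max_l|\widetilde\theta_l^\top\widehat\theta_k-\widehat C_{l,k}|\le\epsilon.\tag{3.2}$$

Return $\sum_kx_k\widehat\theta_k$.

### 3.3. More rounds: main idea

Suppose that $\Gamma$ is known only to accuracy $\nu>\epsilon$. We take $T$ accelerated proximal steps in the weights, sampling mostly from the sources that currently have large weight.

A typical step has KL length about $1/T$. It therefore moves mass of order at most $1/T$ onto poorly sampled sources. By Lemma 2, the resulting error in the quadratic objective is $\nu/T^2$. Acceleration uses a step parameter of order $1/(\epsilon T^2)$, and the scaled error must not exceed the KL length. This gives $\nu/(\epsilon T^4)\lesssim1/T$, or $T^3\gtrsim\nu/\epsilon$.

### 3.4. Algorithm

Discard any source that has zero weight throughout $\mathcal H$. For $\nu\in[\epsilon,1]$ and a small constant $c_1$, set

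$$T=\lceil\Lambda(\nu/\epsilon)^{1/3}\rceil,\quad \eta=\frac{\Lambda}{\epsilon T^2},\quad \lambda=\min\Big\{\nu,\frac1{1+\eta}\Big\},\quad \sigma=\frac{c_1}{(1+\eta)\Lambda T^{3/2}}.$$

Put $a_t=\eta t/2$, $S_t=\sum_{s\le t}a_s$ and $\eta_t=a_t^2/S_t\le\eta$. Define

$$\operatorname{gap}_v(w,g)=g^\top w+\mathrm{KL}(w,v)-\min_{z\in\mathcal H}\{g^\top z+\mathrm{KL}(z,v)\}.$$

**Algorithm 1.** Start from the maximum-entropy point $v_0$ of $\mathcal H$. For $t=1,\dots,T$, write $v=v_{t-1}$ and perform the following steps.

1. Draw the estimates $\gamma_j(v)$. If $t>1$, also draw and store $\gamma_j(w_{t-1})$. Initialize
$$w=v,\qquad g=\frac{a_t}{S_t}\operatorname{med}_j\Big\{\sum_{s<t}a_s\gamma_j(w_s)+a_t\gamma_j(v)\Big\}.$$
2. While $\operatorname{gap}_v(w,g)>1/T$, construct $\mathcal N$ with $\pi=(v+w)/2$, and compute
$$w^+=\arg\min_{z\in\mathcal H}\Big\{g^\top z+\frac{\eta_t}2\mathcal N(z-w)^2+\mathrm{KL}(z,v)\Big\}.$$
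Add $\eta_t\operatorname{med}_j\gamma_j(w^+-w)$ to $g$, and replace $w$ by $w^+$.
3. Set $w_t=w$, $g_t=g$ and
$$v_t=\arg\min_{z\in\mathcal H}\{g_t^\top z+\mathrm{KL}(z,v)\},\qquad x_t=S_t^{-1}\sum_{s\le t}a_sw_s.$$

Return the final fit for $x=S_T^{-1}\sum_ta_tx_t$. Every new estimate uses fresh observations, and every optimization problem is convex.

## 4. Theoretical Justification

### 4.1. The value of a coarse Gram matrix

**Theorem 4.1.** *Suppose Assumption 1 holds and a matrix $\widehat\Gamma$ with $\|\widehat\Gamma-\Gamma\|_\infty\le\nu$ is given, where $\nu\in[\epsilon,1]$. For every closed convex $\mathcal H$, with probability at least $0.9$, Algorithm 1 uses at most*

$$C\Lambda^2(\nu/\epsilon)^{1/3}\ \text{rounds}\qquad\text{and}\qquad\widetilde O(d/\epsilon+L/\epsilon^2)\ \text{labels},$$

*and returns $\widehat f$ with $\Phi(\widehat f)\ge V-C\epsilon$.*

For the converse, let $Y\in\{-1,1\}$, and let all covariate distributions be uniform on $[0,1]^p$. Fix a smooth function $b\ne0$ supported inside the unit cube, with $|b|\le1$ and $\int b=0$. For even $m$, divide the cube into $2D=m^p$ equal cells. Let $b_j$ be the rescaled copy of $ab$ in cell $j$, and define

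$$\mathcal B(D,a)=\Big\{\mu+\sum_j\xi_jb_j:\ \mu\in[\tfrac12-a,\tfrac12],\ \xi_j\in\{-1,0,1\}\Big\}.$$

This family lies in a space of dimension $2D+1$. It also lies in the unit Hölder ball when $am^\alpha\le c$.

**Theorem 4.2.** *Let $\mathcal H=\Delta^L$. There is a constant $C_0$ such that the following holds. Suppose*

$$a=C_0(r^3\epsilon)^{1/2}\le\tfrac14,\qquad L\ge Cr,\qquad D\ge C\{r^4\log L+(r\epsilon)^{-2}\}.$$

*For every $r$-round procedure with at most $cL\sqrt D/(r^3\epsilon)$ labels, there are source models in $\mathcal B(D,a)$ for which $\|\widehat f-f^*\|^2>\epsilon$ with probability at least $4/5$.*

### 4.2. Optimal label budgets

These two theorems lead to our main results.

**Theorem 4.3.** *In the linear model,*

$$B_r=\begin{cases}
\widetilde\Theta\big(Ld/\epsilon+L/\epsilon^2\big),&r=1,\\[3pt]
\widetilde\Theta\big(d/\epsilon+L/\epsilon^2+L\sqrt d/(r^3\epsilon)\big),&2\le r\le c\epsilon^{-1/3},\\[3pt]
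\widetilde\Theta\big(d/\epsilon+L/\epsilon^2\big),&r\ge C\Lambda^2\epsilon^{-1/3}.
\end{cases}$$

**Theorem 4.4.** *In the smooth model, $B_1=\widetilde\Theta(L\epsilon^{-1-p/(2\alpha)}+L\epsilon^{-2})$, and for every $r\ge2$,*

$$B_r=\widetilde\Theta\Big(\epsilon^{-1-p/(2\alpha)}+L\epsilon^{-2}+L(r^3\epsilon)^{-1-p/(4\alpha)}\Big).$$

In both theorems, the upper bounds hold for every closed convex $\mathcal H$. The lower bounds hold without covariate shift or misspecification, even if success only requires $\|\widehat f-f^*\|^2\le\epsilon$.

For fixed small $\epsilon$ and $L=d\to\infty$, the three budgets in Theorem 4.3 are $L^2$, $L^{3/2}$ and $L$, up to logarithms. Two rounds already attain the unavoidable cost when $d\ge L^2$ or $d\le\epsilon^{-2}$.

In the smooth model, one round attains the unavoidable cost when $\alpha\ge p/2$, and two rounds do so when $\alpha\ge p/4$. If $\alpha<p/4$ and $L\ge\epsilon^{1-p/(2\alpha)}$, the necessary and sufficient number of rounds is, up to logarithms,

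$$\epsilon^{-\frac{p-4\alpha}{3(p+4\alpha)}}.$$

The results count labels and treat the covariate information in Section 2.2 as known. They do not cover estimated density ratios or arbitrary black-box learners. We have not optimized the logarithmic factors, and Theorem 4.3 locates its last transition only within a factor $C\Lambda^2$.

## Appendix A. Proofs

### A.1. Proof of Theorem 4.1

We use the standard three-point inequality. Let $F$ be a finite convex function, let $v$ be positive, and let $\bar z$ minimize $F+\mathrm{KL}(\cdot,v)$ on $\mathcal H$. Since $\mathcal H$ contains a positive vector, $\bar z$ is positive. First-order optimality gives

$$F(z)+\mathrm{KL}(z,v)\ge F(\bar z)+\mathrm{KL}(\bar z,v)+\mathrm{KL}(z,\bar z),\qquad z\in\mathcal H.\tag{A.1}$$

In particular, $\mathrm{KL}(q,v_0)\le\log L$ for all $q\in\mathcal H$. The parameter choices imply

$$\eta\lambda\le1,\qquad \eta\nu\le T/\Lambda^2,\qquad S_T\ge\Lambda/(4\epsilon).\tag{A.2}$$

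The following lemma is proved in Appendix B.3.

**Lemma 3.** *Suppose the estimates used in the $t$-th inner loop satisfy their error bounds, and its initial vector $g^0$ satisfies $\|g^0\|_\infty\le a_t+1$. Then the loop stops after at most $C\Lambda\{1+\eta\nu h(w_t,v_{t-1})\}$ passes, and*

$$\|g_t-g^0-\eta_t\Gamma(w_t-v_{t-1})\|_\infty\le1/T.$$

In particular, each loop has at most $C\Lambda T$ passes. A union bound over $C\Lambda T^2$ passes therefore covers all the estimates below.

**Initialization.** Fix $t$ and a coordinate. The error $E_j$ of the $j$-th sum in Step 1 is a sum of $t$ martingale differences, each with conditional variance at most $a_t^2\sigma^2$. At each time, the increments for different $j$ are conditionally independent.

Let $E_{j,i}$ denote the partial sums. For every $I\subseteq[J]$, it follows that

$$\prod_{j\in I}\{E_{j,i}^2+(t-i)a_t^2\sigma^2\},\qquad i=0,\dots,t,$$

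is a supermartingale. By Markov's inequality, the probability that $|E_j|\ge4a_t\sigma\sqrt t$ for all $j\in I$ is at most $16^{-|I|}$. Summing over sets of size $\lceil J/2\rceil$ bounds the probability that the median error exceeds this threshold by $2^{-J}$.

Thus, with high probability, the error in $g^0$ is at most $4\eta\sigma\sqrt T\le1/T$. The vector it estimates has entries bounded by $a_t$, so Lemma 3 applies and yields

$$\|g_t-a_t\Gamma x_t\|_\infty\le2/T.\tag{A.3}$$

**Reward and rounds.** For $q\in\mathcal H$, the stopping rule and (A.1) give

$$g_t^\top(w_t-q)+\mathrm{KL}(w_t,v_{t-1})\le\mathrm{KL}(q,v_{t-1})-\mathrm{KL}(q,v_t)+1/T.$$

Put $\beta_t=Ax_t$ and $E=\log L+5$. Summing and using (A.3), we obtain

$$\sum_t\{a_t\beta_t^\top A(w_t-q)+\mathrm{KL}(w_t,v_{t-1})\}\le E.$$

Since $a_tAw_t=S_t\beta_t-S_{t-1}\beta_{t-1}$,

$$2a_t\beta_t^\top Aw_t\ge a_t\|\beta_t\|^2+S_t\|\beta_t\|^2-S_{t-1}\|\beta_{t-1}\|^2.$$

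The last two terms telescope, and $\|\beta_T\|^2\ge V$. Hence

$$\sum_ta_t\{2\beta_t^\top Aq-\|\beta_t\|^2\}\ge S_TV-2E+2\sum_t\mathrm{KL}(w_t,v_{t-1}).\tag{A.4}$$

Concavity gives $\Phi(Ax)\ge V-2E/S_T\ge V-C\epsilon$.

At $q=q^*$, the left side of (A.4) is at most $S_TV$. Thus $\sum_t\mathrm{KL}(w_t,v_{t-1})\le E$. By Lemma 3 and (A.2), the total number of passes is at most $C\Lambda(T+\eta\nu E)\le C\Lambda T$. Each pass takes two rounds and each initialization takes one, which proves the round bound.

**Labels.** We have $1\le1/\nu\le8\Lambda^3/(\epsilon T^3)$. Therefore $1/\lambda=\widetilde O(1/(\epsilon T^2))$ and $1/\sigma^2=\widetilde O(1/(\epsilon^2T))$. By Lemma 1, the iterations use

$$\widetilde O\{T(d/\lambda+L/\lambda^2+L/\sigma^2)\}=\widetilde O(d/\epsilon+L/\epsilon^2)$$

labels.

**Final fit.** Every vector $\xi$ satisfies

$$\Phi(Ax+\xi)\ge\Phi(Ax)-4\|A^\top\xi\|_\infty-\|\xi\|^2.\tag{A.5}$$

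For an average of $n$ independent $x$-draws, the error has $\mathbb E\|\xi\|^2\le d/n$ and $\mathbb E\|A^\top\xi\|_\infty^2\le L/n$. By Markov's inequality, the final fit loses at most $\epsilon$ with probability at least $0.95$. ∎

### A.2. Proof of Theorem 4.2

We construct random sources and bound the average probability of success.

**Construction.** In this proof, let $T=100r$ and $K=\lfloor L/(T+1)\rfloor\ge10$. Choose $C_0$ so that

$$\varrho:=D\|b_j\|^2=a^2\|b\|^2/2=30T^3\epsilon.$$

Split the cells into two blocks of size $D$, numbered $0$ and $1$. Form disjoint layers $V_0,\dots,V_T$ of $K$ sources each. Join $V_{t-1}$ to $V_t$ by a uniformly random perfect matching $\mathcal M_t$, independently for each $t$.

Each edge $e\in\mathcal M_t$ carries a function $s_e=\sum_j\xi_{e,j}b_j$. The sum runs over block $t\bmod2$, and all signs are independent and uniform. Set

$$f^{(l)}=\tfrac12+s_{\mathrm{in}(l)}-s_{\mathrm{out}(l)},$$

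where $\mathrm{in}(l)$ and $\mathrm{out}(l)$ are the edges to the previous and next layers. Missing edges contribute zero, also for sources outside the layers. For one fixed source $l_0\in V_0$, subtract an additional constant $\tau\in(0,a)$, specified below.

Let $l_0,l_1,\dots,l_T$ be the path starting at $l_0$, and write $s_t$ for the function on its $t$-th edge.

**Step 1: The robust model depends on the whole path.** Put

$$M=\frac{T(T+1)(T+2)}6,\qquad q_t=\frac{(T-t)(T-t+1)}{2M},\qquad c_t=\frac{T+1-t}M.$$

Then $\sum_{t=0}^Tq_t=1$, $c_t=q_{t-1}-q_t$, and $\sum_{t=1}^Tc_t=q_0\le3/T$. With $\mu=\frac12-\tau q_0$, define

$$f^\circ=\sum_{t=0}^Tq_tf^{(l_t)}=\mu-\sum_{t=1}^Tc_ts_t.$$

Choose $\tau$ to solve $\tau\mu=\varrho(T+1)/M$. A solution in $(0,a)$ exists: the right side is at most $3a^2/T^2$, whereas the left side at $\tau=a$ is at least $a/4$.

If distinct edge functions were orthogonal, $\langle f^{(l)},f^\circ\rangle$ would equal $\mu/2-\varrho/M$ on the path and $\mu/2$ off it. Let $\Omega$ be the event that

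$$|\langle s_e,s_{e'}\rangle|\le\frac{\varrho}{2400T^2}\qquad\text{for all }e\ne e'.$$

Hoeffding's inequality and $D\ge Cr^4\log L$ give $\mathbb P(\Omega)\ge0.99$.

On $\Omega$, each $\langle f^{(l)},f^\circ\rangle$ differs from its orthogonal value by at most $\delta=\varrho/(400T^3)$. Since $\|f^\circ\|^2$ is an average of these inner products over the path,

$$\min_l\langle f^{(l)},f^\circ\rangle\ge\|f^\circ\|^2-2\delta.$$

Thus $\Phi(f^\circ)\ge\|f^\circ\|^2-4\delta\ge V-4\delta$, and (2.1) gives

$$\|f^\circ-f^*\|\le0.1\sqrt{\varrho/T^3}.\tag{A.6}$$

**Step 2: Additional information for the procedure.** Let $n_*=c_0\sqrt D/a^2$, where $c_0$ is a small constant. Give the procedure the first $\lfloor n_*\rfloor$ observations from every source for free.

For $k\in V_{t-1}$ and $k'\in V_t$, consider their free labels in block $t\bmod2$, conditional on the covariates. Let $\ell(k,k')$ be the likelihood ratio of shared signs against independent signs. Call the pair *conspicuous* if $\ell(k,k')\notin[1/2,2]$. The next lemma is proved in Appendix B.4.

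**Lemma 4.** *Conditional on the matchings, each pair in adjacent layers is conspicuous with probability at most $\gamma:=6c_0$.*

Call a source *crowded* if it belongs to more than $K/10$ conspicuous pairs. By Markov's inequality, this has conditional probability at most $20\gamma$.

To *expose* an edge means to reveal its endpoints and all its signs. We use three rules.

1. Before the first round, expose every edge that is conspicuous or has a crowded endpoint.
2. When the cumulative request from a source first exceeds $n_*$, expose its edges.
3. After the initial exposure and after each round, expose the whole of any matching that has more than $K/10$ exposed edges.

Rule 2 reveals the source's regression function, so its further observations can be simulated from independent randomness. Let $\mathcal G_j$ contain this randomness, the procedure's seed, the free data and all exposures through round $j$. The requests in round $j+1$ are $\mathcal G_j$-measurable, and $\widehat f$ is $\mathcal G_r$-measurable.

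**Step 3: The conditional distribution of the hidden edges.** Given the free data and the independent randomness, a configuration produces the observed history exactly when it contains the exposed edges with their signs and has no other conspicuous edge. Indeed, all edges at crowded or heavily sampled sources are already exposed. Induction over the rounds then shows that every such configuration generates the same requests and exposures.

The likelihood factors over edges. Conditional on $\mathcal G_j$, the matchings are therefore independent. The hidden part of each is a perfect matching of its remaining vertices by inconspicuous pairs, with probability proportional to $\prod\ell(k,k')$. Given also the matchings, the signs of a hidden edge remain independent and uniform in all cells not visited by the free data of its endpoints.

Consider an admissible matching with a hidden edge $kk'$. It has at least $0.9K$ hidden edges, and neither $k$ nor $k'$ is crowded. Hence there are at least $0.7K-1\ge0.6K$ other hidden edges $ii'$ for which both $ki'$ and $ik'$ are inconspicuous.

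Replacing $kk',ii'$ by $ki',ik'$ multiplies the weight by at least $1/16$. The original matching can be recovered from the new one and $k,k'$. Summing the weights gives

$$\mathbb P(kk'\text{ is a hidden edge}\mid\mathcal G_j)\le30/K.$$

Let $t_0$ be the index of the first hidden path edge, if there is one. Both $t_0$ and $l_{t_0-1}$ are $\mathcal G_j$-measurable. The conditional transition matrix of each later matching is doubly stochastic, so independence implies

$$\mathbb P(l_t=k\mid\mathcal G_j)\le30/K\qquad\text{for }t\ge t_0,\ k\in V_t.\tag{A.7}$$

**Step 4: Most of the path remains hidden.** Let $B$ be the procedure's budget. Rule 1 exposes each edge with probability at most $41\gamma$.

Suppose Rule 2 applies to $O$ new sources in round $j+1$. The source $l_{t_0-1}$ exposes at most one new path edge, and each later path source exposes at most two. By (A.7), the conditional expected number of new path edges is at most $1+60O/K$. Over all rounds, Rule 2 applies to at most $B/n_*$ sources.

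Rules 1 and 2 expose at most $41\gamma TK+2B/n_*$ edges in expectation. Rule 3 therefore applies to at most $410\gamma T+20B/(n_*K)$ matchings in expectation, and each matching contains one path edge. Altogether,

$$\mathbb E[\text{number of exposed path edges}]\le r+451\gamma T+\frac{80B}{n_*K}.$$

This is at most $0.03T$ if $c_0$ is small and $B\le n_*KT/8000$. The budget assumed in the theorem satisfies the latter condition.

Let $H$ be the set of indices $t\le T/2$ whose path edges remain hidden. By Markov's inequality, $|H|\ge T/4$ with probability at least $0.88$.

**Step 5: Estimation error.** Since $|f^*-\frac12|\le2a$, clipping $\widehat f$ to this range cannot increase its error. We may thus assume $|\langle\widehat f,b_j\rangle|\le a^2/D$, using $\int b_j=0$.

The free data of the endpoints of an edge visit at most $2n_*$ cells. For $t\in H$, Step 3 gives

$$\mathbb E\big[|\langle\widehat f,s_t\rangle|\mid\mathcal G_r,\mathcal M_1,\dots,\mathcal M_T\big]\le\frac{a^2}D(\sqrt D+2n_*)\le\frac1{\sqrt D}.$$

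Put $s=\sum_{t\in H}s_t$. Since $D\ge C(r\epsilon)^{-2}$, Markov's inequality gives $|\langle\widehat f,s\rangle|\le0.1\varrho/T$ with probability at least $0.99$.

For $t\in H$, we have $c_t\ge2/T^2$. On $\Omega\cap\{|H|\ge T/4\}$, it follows that

$$-\langle f^\circ,s\rangle\ge0.4\varrho/T,\qquad \|s\|^2\le\varrho T.$$

With probability at least $0.86$, Cauchy–Schwarz therefore gives $\|\widehat f-f^\circ\|\ge0.3\sqrt{\varrho/T^3}$. Together with (A.6), this yields

$$\|\widehat f-f^*\|^2\ge0.04\varrho/T^3>\epsilon.\qquad∎$$

### A.3. Proof of Theorems 4.3 and 4.4

**Upper bounds in the linear model.** It suffices to obtain error $C\epsilon$ and then rescale $\epsilon$. We stop any procedure that would exceed its stated number of labels or rounds.

The weights in (3.1) satisfy $q^\top\widehat\Gamma x\ge x^\top\widehat\Gamma x$ for all $q\in\mathcal H$. Hence

$$\Phi(Ax)\ge x^\top\widehat\Gamma x-3\epsilon\ge V-4\epsilon.$$

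Lemma 1(a) and the analysis of the final fit prove the two-round bound.

For one round, the selection rule in Appendix B.1 gives the pilots using $\widetilde O(d/\epsilon)$ labels per source. Medians of means give $\widehat C$ using $\widetilde O(\epsilon^{-2})$ further labels per source. With high probability, $\theta_k$ satisfies (3.2) for every $k$. Therefore

$$\|\widehat\theta_k-\theta_k\|\le2\sqrt\epsilon,\qquad |\theta_l^\top(\widehat\theta_k-\theta_k)|\le2\epsilon+\|\theta_l-\widetilde\theta_l\|\,\|\widehat\theta_k-\theta_k\|\le4\epsilon.$$

Inequality (A.5) proves the one-round bound.

If $r\ge C\Lambda^2$, use Lemma 1(a) followed by Theorem 4.1, with

$$\nu=\min\{1,\ \epsilon(r/(C\Lambda^2))^3\}.\tag{A.8}$$

When $\nu=1$, take $\widehat\Gamma=0$ at no cost. If $2\le r<C\Lambda^2$, use the two-round procedure, which loses only logarithmic factors.

**Upper bounds in the smooth model.** For $t\in(0,1]$, piecewise polynomials give a space $\mathcal F_t$ of dimension at most $Ct^{-p/(2\alpha)}$ that approximates every source with squared error at most $t/3$. Assumption 1 holds for this space.

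By orthogonality, projection on $\mathcal F_t$ changes each Gram entry, and hence $V$, by at most $t/3$. We may therefore run the preceding procedures in $\mathcal F_\epsilon$.

To estimate its Gram matrix within $\nu\ge\epsilon$, apply Lemma 1(a) in the smaller space $\mathcal F_\nu$, with accuracy $\nu/3$. This costs $\widetilde O(L\nu^{-1-p/(4\alpha)}+L\nu^{-2})$ labels. Taking $\nu=\epsilon$ for small $r$, and (A.8) otherwise, proves the upper bounds.

All lower bounds below use uniform covariates and labels in $\{-1,1\}$. By (2.1), it suffices to consider estimation error.

**The term $L/\epsilon^2$.** Use the orthonormal basis $(1,b/\|b\|)$, and let $\zeta=3\sqrt\epsilon$. If $\theta_1=(\frac12,0)$ and $\theta_l=(\frac12,\zeta)$ for $l\ge2$, then $f^*=\theta_1$. Some source $k\ge2$ receives at most $B/(L-1)$ requests in expectation.

Replace its model by $\theta_k=(\frac12-4\zeta^2,\zeta)$. For $\zeta\le1/4$, all sources satisfy $\theta_l^\top\theta_k\ge\|\theta_k\|^2$. The robust model is now $\theta_k$, at distance greater than $2\sqrt\epsilon$ from $\theta_1$.

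By the chain rule, the divergence between the two transcript distributions is at most $C\epsilon^2B/(L-1)$. A successful procedure requires total variation distance at least $1/2$. Pinsker's inequality gives $B\ge cL/\epsilon^2$.

**The regression terms.** In the linear model, take $p=1$ and $D=\lfloor(d-1)/2\rfloor$. In the smooth model, for a given amplitude $a$, take the largest even $m$ with $am^\alpha\le c$. Then $D\asymp a^{-p/\alpha}$.

Choose $a$ so that $D\|b_j\|^2=9\epsilon$. Let all sources except $k$ have $Y\equiv1$, and let $f^{(k)}=\frac12+\sum_{j\le D}\xi_jb_j$. Every mixture dominates the nonnegative function $f^{(k)}$ pointwise, so $f^*=f^{(k)}$.

The Varshamov–Gilbert lemma supplies $e^{cD}$ sign vectors at mutual Hamming distance at least $D/4$. The corresponding functions are $3\sqrt\epsilon$-separated, and their divergences per observation are at most $C\epsilon$. By Fano's inequality, success with probability $1/2$ requires $cD/\epsilon$ observations from source $k$, provided $D\ge C$. Thus $B\ge cD/\epsilon$.

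In one round, the allocation is independent of the data. Some fixed $k$ then receives at most $4B/L$ requests with probability at least $3/4$. Hence $B_1\ge cLD/\epsilon$. For bounded $D$, both conclusions follow from the term $L/\epsilon^2$.

**The term depending on $r$.** For $r\le c\epsilon^{-1/3}$, choose $D$ as above with $a=C_0(r^3\epsilon)^{1/2}$. Theorem 4.2 gives $B_r\ge cL\sqrt D/(r^3\epsilon)$, which is the required term in each model.

If its condition on $L$ fails, this term is at most $CD/\epsilon$ and is covered by the regression bound. If its condition on $D$ fails, the term is at most $C\sqrt\Lambda L/\epsilon^2$. Finally, in the smooth model with $r>c\epsilon^{-1/3}$, the required term is at most $CL$. This covers all cases. ∎

## Appendix B. Proofs of Lemmas

### B.1. Proof of Lemma 1

Let $\xi$ be an average of $m$ independent $u$-draws. Let $\xi'$ be an independent average of $n$ observations from source $l$. Then

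$$\mathbb E\xi^\top\xi'=(\Gamma u)_l,\qquad \operatorname{Var}(\xi^\top\xi')\le\|u\|_1^2\Big(\frac1m+\frac1n+\frac d{mn}\Big).$$

By Chebyshev's and Hoeffding's inequalities, the median of $J$ independent copies is within two standard deviations of the mean, except with probability $e^{-J/8}$.

For (a), take coordinate vectors $u$ and $m=n=\lceil C(\sqrt d/\nu+\nu^{-2})\rceil$. The same $2J$ averages per source serve for all entries. The medians are within $\nu/2$ of $\Gamma$. Choose any positive semidefinite matrix within $\nu/2$ of these medians.

For (b), take $n=\lceil12/\sigma^2\rceil$ and $m=\max(n,d)$. Within each copy, use the same $\xi$ for all $l$.

For (c), let $m=144J(d+L)/\lambda$. From source $l$, form $J$ averages $\xi_{lj}$, each of $n_l=\lceil m\pi_l\rceil$ observations. With high probability, more than half lie within $2\sqrt{d/n_l}$ of $\theta_l$. Following the selection idea in [18], choose an average $\xi_l$ within $4\sqrt{d/n_l}$ of more than half of them. Then $\|\xi_l-\theta_l\|^2\le36d/n_l$.

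Writing $e_{lj}=\xi_{lj}-\theta_l$, we obtain

$$\sum_l\pi_l(\xi_l-\theta_l)(\xi_l-\theta_l)^\top\preceq W:=\sum_{l,j}\pi_le_{lj}e_{lj}^\top\mathbf 1\{\|e_{lj}\|^2\le36d/n_l\}.$$

The summands are independent and positive semidefinite, with operator norm at most $R=36d/m$. Also, $\mathbb EW\preceq(JL/m)I$. For such a sum, the matrix Chernoff inequality [19] states that

$$\mathbb P(\|W\|_{\rm op}\ge s)\le d\,2^{-s/R}\qquad\text{for }s\ge6\|\mathbb EW\|_{\rm op}.$$

Thus $\|W\|_{\rm op}\le\lambda/4$ with high probability.

Let $\Xi=(\xi_1,\dots,\xi_L)$. Choose $\widetilde A$ with columns of norm at most one and

$$\|(\widetilde A-\Xi)\operatorname{diag}(\sqrt\pi)\|_{\rm op}\le\sqrt\lambda/2.$$

The matrix $A$ satisfies these constraints, so the triangle inequality gives the required bound on $\widetilde A-A$. Finally, estimate $\widetilde A^\top A$ by medians of means, using $J\lceil4/\lambda^2\rceil$ separate observations per source. These can be requested in the same round. ∎

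### B.2. Proof of Lemma 2

Choose a positive semidefinite $2L\times2L$ matrix $M$ whose blocks satisfy

$$M_{11}=\widetilde A^\top\widetilde A,\qquad\|M_{12}-\widehat C\|_\infty\le\lambda,\qquad\|M_{22}-\widehat\Gamma\|_\infty\le\nu.$$

The Gram matrix of $(\widetilde A,A)$ is feasible. For $z=(u',u'')$, put $R(z)=\sqrt\lambda\|u'\|_\pi+\sqrt\nu\|u''\|_1$. Since $\|u'\|_1\le\|u'\|_\pi$ and $\lambda\le\nu$,

$$\big|z^\top Mz-\|\widetilde Au'+Au''\|^2\big|\le4\lambda\|u'\|_1\|u''\|_1+2\nu\|u''\|_1^2\le2R(z)^2.$$

Together with Lemma 1(c), this gives $\big|\sqrt{z^\top Mz}-\|A(u'+u'')\|\big|\le3R(z)$. The seminorm

$$\mathcal N(u)=\inf_{u'+u''=u}\{\sqrt{z^\top Mz}+3R(z)\}$$

therefore satisfies both inequalities. ∎

### B.3. Proof of Lemma 3

Write $v=v_{t-1}$, let $(w^k,g^k)$ be the inner iterates, and put $u^k=w^{k+1}-w^k$. Define

$$G_k(z)=(g^k)^\top(z-w^k)+\frac{\eta_t}2\|A(z-w^k)\|^2+\mathrm{KL}(z,v).$$

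Let $z^k$ minimize $G_k$ on $\mathcal H$. Let $U_k\ge G_k$ be the same function with $\mathcal N(\cdot)$ in place of $\|A\,\cdot\|$. Set

$$\delta_k=G_k(w^k)-G_k(z^k),\qquad P_k=U_k(w^k)-U_k(w^{k+1}).$$

First-order optimality gives

$$G_k(z)-G_k(z^k)\ge\frac{\eta_t}2\|A(z-z^k)\|^2+\mathrm{KL}(z,z^k),\qquad z\in\mathcal H.\tag{B.1}$$

By (A.1) and $U_k(w^k)=G_k(w^k)$,

$$\tfrac12\|u^k\|_1^2\le P_k\le\delta_k,\qquad G_k(w^{k+1})-G_k(z^k)\le\delta_k-P_k.\tag{B.2}$$

**Progress in one pass.** Split $u=z^k-w^k$ as $u'+u''$, where $u''$ contains the coordinates with $z_l^k>4(v_l+w_l^k)$. On these coordinates,

$$0\le u_l\le z_l^k\le4\big(\sqrt{z_l^k}-\sqrt{y_l}\big)^2$$

for both $y=v$ and $y=w^k$. On the other coordinates, $u_l^2\le18\pi_l(\sqrt{z_l^k}-\sqrt{w_l^k})^2$. Since $h(z^k,w^k)\le\delta_k$ by (B.1),

$$\|u'\|_\pi^2\le18\delta_k,\qquad \|u''\|_1^2\le\min\{1,\ 16\delta_kh(z^k,v)\}.$$

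Lemma 2, (A.2), (B.1) and convexity now imply, for $s\in[0,1]$,

$$U_k(w^k+su)-U_k(w^k)\le-s\delta_k+Cs^2(\delta_k+\eta\nu\|u''\|_1^2).$$

Optimizing over $s$ and using $\eta\nu\le T$ gives

$$\frac{P_k}{\delta_k}\ge\frac c{1+\eta\nu h(z^k,v)}\ge\frac cT,\qquad P_k\ge\frac{c\delta_k^2}{\delta_k+T}.\tag{B.3}$$

It follows that

$$\|u^k\|_1\le C\sqrt T\,P_k/\delta_k.\tag{B.4}$$

Indeed, if $\delta_k\ge T$, use $P_k/\delta_k\ge c$ and $\|u^k\|_1\le2$. Otherwise, use $\sqrt{P_k}\ge c\delta_k/\sqrt T$ and $\|u^k\|_1\le\sqrt{2P_k}$.

**Sampling error.** Up to an additive constant, $G_{k+1}(z)=G_k(z)+e_k^\top z$, where $\|e_k\|_\infty\le\eta\sigma\|u^k\|_1$. By (B.1), (B.2) and Pinsker's inequality,

$$\delta_{k+1}\le\big(\sqrt{\delta_k-P_k}+\|e_k\|_\infty/\sqrt2\big)^2\le\delta_k-P_k+3\eta\sigma\delta_k.$$

Since $\eta\sigma\le c_1/T$, (B.3) shows that, for small $c_1$,

$$\delta_{k+1}\le\delta_k-P_k/2.\tag{B.5}$$

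**Termination.** Let $\chi=\operatorname{gap}_v(w^k,g^k)$, and let $\bar z$ be the minimizer in its definition. By (A.1), $\|A(\bar z-w^k)\|^2\le2\chi$. Hence

$$G_k(w^k+s(\bar z-w^k))-G_k(w^k)\le-s\chi+\eta s^2\chi.$$

Taking $s=1/(2(1+\eta))$ shows that $\delta_k\ge1/(4(1+\eta)T)$ whenever another pass is required. Also, $\delta_0\le2\|g^0\|_\infty\le2(a_t+1)$. If $n\ge1$ passes have been performed, (B.5) therefore gives

$$\sum_{k<n}\frac{P_k}{\delta_k}\le1+2\log\frac{\delta_0}{\delta_{n-1}}\le C\Lambda.\tag{B.6}$$

By (B.3), the loop terminates. Let $n$ now denote its number of passes. Inequalities (B.4) and (B.6) give

$$\sum_{k<n}\|e_k\|_\infty\le C\eta\sigma\sqrt T\Lambda\le1/T,$$

after decreasing $c_1$ if necessary. This proves the claimed error bound.

Finally, $G_k$ and $G_n$ differ by an affine function whose coefficients are at most $1/T$ in absolute value. Applying (B.1) to both functions and adding gives $h(z^k,z^n)\le2/T$. The stopping rule gives

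$$h(w^n,z^n)\le\delta_n\le\operatorname{gap}_v(w^n,g^n)\le1/T.$$

Since $\sqrt h$ is a metric, $h(z^k,v)\le C\{h(w^n,v)+1/T\}$ for every $k<n$. Substituting this into (B.3), and using (B.6) and $\eta\nu\le T$, yields

$$n\le C\Lambda\{1+\eta\nu h(w^n,v)\}.\qquad∎$$
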